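\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[The Worst-Case Jensen Gap of a Sample Mean]{The Worst-Case Jensen Gap of a Sample Mean: Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constant factors, the largest absolute Jensen gap of an average of $N$ i.i.d.\ samples with a given mean and a given bound on the $n$-th absolute central moment. For $1\le n\le2$, one explicit formula covers every Borel function on $\R^d$, with absolute constants. For $n>2$, a second formula covers every convex or concave function on $\R$, with constants depending only on $n$. These results sharpen the upper bound of Gao, Sitharam and Roitberg. We also treat two cases that they left open: exponential growth, under an exponential moment condition, and a singularity at $0$, for $1<n\le2$ and under a negative moment condition.
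\end{abstract}

\maketitle

\section{Introduction}

Jensen's inequality \cite{Jensen} fixes the sign of the Jensen gap $\J(f,X)=\E f(X)-f(\E X)$ when $f$ is convex. Applications ask for the size of the gap, often for nonconvex $f$. The standard case is an average $\bar X_N=(X_1+\dots+X_N)/N$ of i.i.d.\ samples with mean $\mu$. The gap is then the bias of $f(\bar X_N)$ as an estimator of $f(\mu)$. It arises, for instance, when a free energy or a log-likelihood is estimated by the logarithm of a Monte Carlo average.

Write $\sigma_p=(\E|X-\mu|^p)^{1/p}$, where $\mu=\E X$. Gao, Sitharam and Roitberg \cite[Theorem 2.1]{GSR} considered functions of one variable such that, for some $0<\alpha\le n$,
\begin{enumerate}
\item[(C1)] $f$ is bounded on compact sets;
\item[(C2)] $f(x)-f(\mu)=O(|x-\mu|^\alpha)$ as $x\to\mu$;
\item[(C3)] $f(x)=O(|x|^n)$ as $|x|\to\infty$.
\end{enumerate}
They proved that
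\begin{equation}\label{eq:GSR}
|\J(f,X)|\le M_0(\sigma_\alpha^\alpha+\sigma_n^n)\le M_0(\sigma_n^\alpha+\sigma_n^n),
\qquad M_0=\sup_{x\ne\mu}\frac{|f(x)-f(\mu)|}{|x-\mu|^\alpha+|x-\mu|^n}<\infty .
\end{equation}
Their tightness results concern special functions, and the distributions used there are not required to come from averages. They proposed exponentially growing functions, and functions such as $\log x$ and $1/x$ on $(0,\infty)$, for future work.

We look for a bound that has the right order for each individual function and each sample size. An elementary case shows the idea. Suppose that $f\ge f(\mu)$, and let $Y$ be centered. Let each sample be a copy of $\mu+NY$ with probability $1/N$, and equal $\mu$ otherwise. With probability at least $1/e$ exactly one sample is of the first kind, so
\[
\J(f,\bar X_N)\ge e^{-1}\J(f,\mu+Y).
\]
Thus an average can imitate an arbitrary random variable. If $f-f(\mu)$ changes sign, the other outcomes may cancel this contribution. Our main point is that they cannot do so for all test distributions at once, however irregular $f$ is.

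\subsection{Contribution and Comparison}

Throughout, $f$ is a real Borel function, $\mu$ is fixed, $|\cdot|$ is the Euclidean norm, and
\[
g(y)=f(\mu+y)-f(\mu).
\]
We put $|\J(f,X)|=\infty$ if $f(X)$ is not integrable. Given $n\ge1$ and $\sigma>0$, let
\[
B_N(f)=\sup\bigl\{|\J(f,\bar X_N)|:\ X_i\text{ i.i.d.},\ \E X_1=\mu,\ \E|X_1-\mu|^n\le\sigma^n\bigr\}.
\]
We compare $B_N(f)$ with the value at $s=s_N$ of $M_n(f,s)$, where
\[
M_n(f,s)=\inf_{a\in\R^d}\ \sup_{y\in\R^d}\frac{|g(y)-\langle a,y\rangle|}{1+|y/s|^n},
\qquad s_N=\sigma N^{1/n-1}.
\]

\begin{itemize}
\item For $1\le n\le2$, every Borel $f:\R^d\to\R$ and every $N\ge1$,
\begin{equation}\label{eq:main}
\tfrac1{28}\,M_n(f,s_N)\le B_N(f)\le3\,M_n(f,s_N).
\end{equation}
On $\R$, an analogous formula holds under an exponential moment condition. It is finite for locally bounded functions of the corresponding exponential growth (Corollary \ref{cor:main}).

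\item For $n>2$, let $f:\R\to\R$ be convex, let $a$ be a subgradient at $\mu$, and put $h(y)=g(y)-ay$. Then, with $Z$ standard normal,
\begin{equation}\label{eq:main2}
B_N(f)\asymp\E h\Bigl(\frac{\sigma Z}{\sqrt N}\Bigr)+\sup_y\frac{h(y)}{1+|y/s_N|^n}.
\end{equation}
The constants depend only on $n$. In place of convexity it suffices that $h\ge0$ be monotone on each side of $0$ (Theorems \ref{thm:upper2} and \ref{thm:lower2}).

\item Let $d=1$, $1<n\le2$ and $0<\alpha\le n$ with $\alpha\ne1$. Then $B_N(f)=O(s_N^\alpha)$ if and only if (C1)--(C3) hold after a linear function is subtracted from $f$ (Corollary \ref{cor:converse}). For positive samples that also have a bounded negative moment, the same criterion holds on $(0,\infty)$, with a singularity at $0$ allowed exactly when it is of at most polynomial order (Theorem \ref{thm:singular}).
\end{itemize}

Since $|y|^\alpha+|y|^n\le(s^\alpha+s^n)(1+|y/s|^n)$, we have
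\begin{equation}\label{eq:compare}
M_n(f,s)\le M_0(s^\alpha+s^n).
\end{equation}
So the upper bound in \eqref{eq:main} recovers the rate given by \eqref{eq:GSR}. (A function on a closed subset of $\R$, as allowed in \cite{GSR}, can be extended by the value $f(\mu)$.) The lower bound shows that no estimate using the same information can improve on \eqref{eq:main} by more than a constant, for any function. Our lower bounds concern the worst case over a class of distributions. They do not replace \cite[Theorem 3.1]{GSR}, which bounds the gap of a given distribution from below.

Other recent bounds on the Jensen gap use derivatives of $f$ \cite{LB,Mazur}. Upper bounds by moments and the second modulus of smoothness are classical for positive linear operators \cite{Paltanea}. For a \emph{single} random variable, the optimal moment bound is the value of a linear program \cite{Kemperman}, and Timpanaro \cite{Timpanaro} developed this for the Jensen gap. Section \ref{sec:single} gives convenient forms of that duality, and we claim no new method there.

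For i.i.d.\ averages the extremal problem is nonlinear in the distribution. It goes back to Hoeffding and Shrikhande \cite{HS}. The sharp results that we know concern particular functions, such as indicators of half-lines \cite{HS,Meester} and powers \cite{Pinelis}; see \cite{MTB} for computational upper bounds under independence. Rare large summands are the usual test distributions for Rosenthal's inequality \cite{Rosenthal,Pinelis}. The two terms of \eqref{eq:main2} reflect the classical division of a tail into a Gaussian part and a single-jump part \cite{FN,Michel,Nagaev}. The nearest analogues of \eqref{eq:main} are the strong converse inequalities of approximation theory \cite{DI,Totik}, from which we borrow the device of absorbing an error term. Those inequalities take a supremum over $\mu$ for one family of distributions, whereas here $\mu$ is fixed. To our knowledge, the two-sided formulas above and the necessity statements for averages are new.

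\begin{example}\label{ex:xlogx}
Let $f(x)=x\log|x|$ with $f(0)=0$, and let $\mu=0$ and $1<n\le2$. The substitution $y=su$ gives $M_n(f,s)=sM_n(f,1)$, and $0<M_n(f,1)<\infty$. Hence $B_N(f)\asymp s_N$. The bound \eqref{eq:GSR} applies only with $\alpha<1$, even after a linear shift. The bounds of \cite{LB,Mazur} do not apply, because $f'(0)$ does not exist.
\end{example}

\begin{example}
For $s\le1$ we always have $M_n(f,s)\ge s^nM_n(f,1)$, and $M_n(f,1)>0$ unless $f$ is affine. Under a variance bound, therefore, only affine functions have $B_N(f)=o(1/N)$. For $f=\sin$ and $\mu=0$, the first example of \cite{GSR}, we get $B_N(f)\asymp1/N$ for fixed $\sigma$, although $f''(0)=0$.
\end{example}

\begin{example}
Let $f(x)=\max(|x|-1,0)$, $\mu=0$, $\sigma=1$ and $n>2$. The best rate given by \eqref{eq:GSR} is $N^{-n/2}$. By Proposition \ref{prop:dual}, even the optimal bound in terms of the $n$-th moment of $\bar X_N$ does no better. Formula \eqref{eq:main2} shows that the true order is $N^{1-n}$.
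\end{example}

\begin{example}
Consider positive samples with mean $1$, a bounded variance and a bounded negative moment of any order. Theorem \ref{thm:singular} gives a gap $O(1/N)$ for $\log x$ and for every $x^{-q}$ with $q>0$, and an infinite worst case for $e^{1/x}$. Sufficient conditions of this kind are known for the logarithm \cite{DS}. The theorem identifies all functions with this rate.
\end{example}

\section{First Main Result: Upper bound}

A \emph{gauge} is an even Borel function $\Phi:\R^d\to[0,\infty)$ with $\Phi(0)=0$. Define
\begin{align*}
M(f,\Phi)&=\inf_{a\in\R^d}\sup_{y\in\R^d}\frac{|g(y)-\langle a,y\rangle|}{1+\Phi(y)},\\
G(f,\Phi)&=\sup\{|\J(f,X)|:\ \E X=\mu,\ \E\Phi(X-\mu)\le1\},\\
B_N(f,\Phi)&=\sup\bigl\{|\J(f,\bar X_N)|:\ X_i\text{ i.i.d.},\ \E X_1=\mu,\ N\,\E\Phi\bigl((X_1-\mu)/N\bigr)\le1\bigr\}.
\end{align*}
For $\Phi(y)=|y/s|^n$ the first quantity is $M_n(f,s)$, and we write $G_n(f,s)$ for the second. If $s=s_N$, the third is $B_N(f)$.

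For exponential growth on $\R$ we use
\[
\Phi_{\theta,v}(y)=(\cosh\theta y-1)/v,\qquad\theta>0,\quad0<v\le1 .
\]
Here $M(f,\Phi_{\theta,v})$ is finite exactly when $|f(x)|\le Ce^{\theta|x|}$ for some $C$. If $\E\cosh\theta(X_1-\mu)\le1+L$, the power series of $\cosh$ shows that the constraint in $B_N(f,\Phi_{\theta,v})$ holds with $v=L/N$ for all $N\ge L$.

The first theorem follows the majorization scheme of \cite[Section 4]{GSR}, with the weight and the linear shift both adapted to the scale of the distribution.

\begin{theorem}\label{thm:upper}
Let $f:\R^d\to\R$ be Borel and $N\ge1$.
\begin{enumerate}
\item For every gauge, $G(f,\Phi)\le2M(f,\Phi)$.
\item For $1\le n\le2$, $B_N(f)\le3M_n(f,s_N)$.
\item For $d=1$, $\theta>0$ and $0<v\le1$, $B_N(f,\Phi_{\theta,v})\le5M(f,\Phi_{\theta,v})$.
\end{enumerate}
\end{theorem}

\begin{proof}
A linear function of a centered variable $Y$ has mean zero. Hence
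\[
|\E g(Y)|\le M(f,\Phi)\,(1+\E\Phi(Y)),
\]
which gives (1).

The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum Y_i|^n\le2\sum\E|Y_i|^n$ for independent centered real $Y_i$ and $1\le n\le2$. It extends to $\R^d$, because $|y|^n$ is a constant times the average of $|\langle y,e\rangle|^n$ over unit vectors $e$. Thus
\begin{equation}\label{eq:vBE}
\E|\bar X_N-\mu|^n\le2s_N^n,
\end{equation}
which gives (2).

For (3), let $Y_i$ be i.i.d.\ and centered, with $\E\cosh\theta Y_1\le1+u$. Then $\E e^{\pm\theta Y_1}=1+u_\pm$ with $u_\pm\ge0$ and $u_++u_-\le2u$. The function $z\mapsto(1+z)^k-1$ is superadditive on $[0,\infty)$, so
\begin{equation}\label{eq:cosh}
\E\cosh\theta(Y_1+\dots+Y_k)-1\le\tfrac12\bigl((1+2u)^k-1\bigr).
\end{equation}
Take $Y_i=(X_i-\mu)/N$, $u=v/N$ and $k=N$. We obtain $\E\Phi_{\theta,v}(\bar X_N-\mu)\le(e^{2v}-1)/(2v)<4$.
\end{proof}

\subsection{Tightness for a single random variable}\label{sec:single}

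Let $Y$ be centered, with $1<\E\Phi(Y)<\infty$. Multiplying $Y$ by an independent Bernoulli variable of mean $1/\E\Phi(Y)$ produces a variable allowed in the definition of $G(f,\Phi)$. Therefore every centered $Y$ with $\E\Phi(Y)<\infty$ satisfies
\begin{equation}\label{eq:scale}
|\E g(Y)|\le G(f,\Phi)\max\{1,\E\Phi(Y)\}.
\end{equation}

\begin{prop}\label{prop:dual}
For every Borel $f:\R^d\to\R$ and every gauge, $M(f,\Phi)\le2G(f,\Phi)$.
\end{prop}

\begin{proof}
Assume that $G=G(f,\Phi)$ is finite, and put $w=1+\Phi$ and $F=Gw-g$. Let $\check F(y)$ be the infimum of $\E F(Y)$ over finitely supported $Y$ with mean $y$. Then $\check F\le F$, and $\check F(0)\ge0$ by \eqref{eq:scale}. Also $\check F(y)+F(-y)\ge2\check F(0)$. So $\check F$ is a finite convex function, and it has a subgradient $-a$ at $0$. This gives $g(y)\le Gw(y)+\langle a,y\rangle$ for all $y$.

The same argument for $-g$ gives $g(y)\ge-Gw(y)+\langle a',y\rangle$ for some $a'$. Since $w$ is even, the two inequalities imply $|\langle a-a',y\rangle|\le2Gw(y)$. Hence $|g(y)-\langle(a+a')/2,y\rangle|\le2Gw(y)$.
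\end{proof}

On the line, two-point distributions give a version that allows any domain, and hence singular $f$ and $\Phi$.

\begin{prop}
Let $I\subset\R$ be a Borel set containing $\mu$ and points on both sides of $\mu$. Let $f:I\to\R$ and $\Phi:I-\mu\to[0,\infty)$ be Borel, with $\Phi(0)=0$. Define $G(f,\Phi)$ using $I$-valued variables. Let $D$ be the supremum of $|\E g(Y)|/(1+\E\Phi(Y))$ over centered $Y$ taking two values in $I-\mu$. Then $D\le G(f,\Phi)\le2D$.
\end{prop}

\begin{proof}
Inequality \eqref{eq:scale} still holds and gives the first bound. Suppose $D<\infty$, and put $w=1+\Phi$. For $-x<0<y$ in $I-\mu$, the definition of $D$ gives
\[
\frac{g(y)-Dw(y)}{y}\le\frac{Dw(-x)-g(-x)}{x}.
\]
Choose $a$ between the supremum of the left side and the infimum of the right side. Then $g(y)\le Dw(y)+ay$ on $I-\mu$. Likewise $g(y)\ge-Dw(y)+a'y$ for some $a'$. Now take expectations.
\end{proof}

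\subsection{Expanding the scope of the upper bound to $n>2$}

Call $h:\R\to[0,\infty)$ a \emph{valley} if $h(0)=0$ and $h$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. No continuity or doubling condition is imposed. Put
\[
H_N(h)=\sup_y\frac{h(y)}{1+|y/s_N|^n},\qquad R_N(h)=\E h\Bigl(\frac{\sigma Z}{\sqrt N}\Bigr)+H_N(h).
\]

\begin{theorem}\label{thm:upper2}
Let $d=1$ and $n>2$. Suppose that $|g(y)-ay|\le h(y)$ for all $y$, where $a\in\R$ and $h$ is a valley. Then $B_N(f)\le C_nR_N(h)$ for all $N\ge1$, where $C_n$ depends only on $n$.
\end{theorem}

We need a tail bound whose Gaussian term has the exact variance and the exact order. It is of the same type as the nonuniform estimates in \cite{Michel,Nagaev}. We prove it in order to have constants that do not depend on the distribution. In this subsection $C$ depends only on $n$, and $\ell=N^{1-n/2}$.

\begin{lemma}\label{lem:tail}
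Let $n>2$. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ and centered with $\E|\xi_1|^n\le N^{-n/2}$, and let $W=\sum\xi_i$. There is $\rho\ge1$, depending only on $n$, such that for $u\ge2$,
\[
\PP(W>u)\le C\bigl[\PP(Z>u)+N\PP(2\rho|\xi_1|>u)+\ell u^{-n-1}\bigr].
\]
\end{lemma}

\begin{proof}
Put $m=\min(n,3)$ and $\kappa=(m-2)/8$. Choose $\rho$ with $2\rho\ge2n+1$ and $\kappa(2\rho-n-1)\ge n/2-1$.

The Fuk--Nagaev inequality \cite{FN} states that a sum $T=\sum Y_i$ of independent centered variables with $\E T^2\le1$ satisfies
\[
\PP(T>x)\le\sum\PP(Y_i>y)+e^{x/y}(1+xy)^{-x/y}\qquad(x,y>0).
\]
Taking $y=x/\rho$, we obtain for $T=W$ and for $T=W-\xi_i$
\begin{equation}\label{eq:FN}
\PP(T>x)\le N\PP(\rho|\xi_1|>x)+Cx^{-2\rho}.
\end{equation}
If $u>N^\kappa$, then $u^{-2\rho}\le\ell u^{-n-1}$ and we are done.

Now let $2\le u\le N^\kappa$. The choice of $\kappa$ gives $\ell u^n\le1$ and $N^{1-m/2}\le u^{-4}$. Put $\xi_i'=\xi_i\one\{|\xi_i|\le1/u\}$ and $W'=\sum\xi_i'$. By independence,
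\[
\PP(W>u)\le\PP(W'>u)+N\PP(|\xi_1|>u/2)+N\PP(|\xi_1|>1/u)\,\PP(W-\xi_1>u/2).
\]
We have $N\PP(|\xi_1|>1/u)\le\ell u^n\le1$. By \eqref{eq:FN}, the last term is therefore at most $N\PP(2\rho|\xi_1|>u)+C\ell u^{-n-1}$. It remains to prove that $\PP(W'>u)\le C\PP(Z>u)$.

Since the $\xi_i$ are centered, $|\E W'|\le\ell u^{n-1}\le1/u$. The variables $\eta_i=\xi_i'-\E\xi_i'$ satisfy
\[
|\eta_i|\le2/u,\qquad N\E\eta_1^2\le1,\qquad\beta:=N\E|\eta_1|^3\le8N\E|\xi_1|^m\le8u^{-4}.
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $\psi(x)=\chi(u(x-u))$. Then
\[
\PP(W'>u)\le\E\psi\Bigl(\sum\eta_i\Bigr),\qquad|\psi'''(x)|\le Cu^3e^{u(x-u)}.
\]

We use Lindeberg's replacement method. Let $\zeta_i$ be centered normal variables with the variance of $\eta_1$, independent of each other and of the $\eta_j$. Put $T_i=\sum_{j<i}\zeta_j+\sum_{j>i}\eta_j$. Taylor's formula gives
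\[
|\E\psi(T_i+\eta_i)-\E\psi(T_i+\zeta_i)|\le Cu^3e^{-u^2}\,\E e^{uT_i}\;\E\bigl[|\eta_i|^3e^{u|\eta_i|}+|\zeta_i|^3e^{u|\zeta_i|}\bigr].
\]
The last expectation is at most $C\E|\eta_1|^3$, because $|\eta_i|$ and the standard deviation of $\zeta_i$ are at most $2/u$. Moreover $\E e^{u\eta_1}\le1+u^2\E\eta_1^2/2+Cu^3\E|\eta_1|^3$, so
\[
\E e^{uT_i}\le\exp(u^2/2+Cu^3\beta)\le Ce^{u^2/2}.
\]
Summing over $i$, and using $u^3\beta\le8/u$, we obtain
\[
\PP(W'>u)\le\PP(Z>u-2/u)+Cu^{-1}e^{-u^2/2}\le C\PP(Z>u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper2}]
Assume that $H=H_N(h)$ is finite. Put $\xi_i=(X_i-\mu)/(\sigma\sqrt N)$ and $\tilde h(y)=h(\sigma y/\sqrt N)$. Then $|\J(f,\bar X_N)|\le\E\tilde h(W)$, and
\begin{equation}\label{eq:hgrowth}
\tilde h(y)\le H(1+|y|^n/\ell)\le2H|y|^n/\ell\qquad(|y|\ge1).
\end{equation}
Let $V=2\rho|\xi_1|\one\{2\rho|\xi_1|\ge1\}$, and let $U\ge1$ have $\PP(U>u)=u^{-n-1}$ for $u\ge1$. For every $u>0$,
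\[
\PP(W>u)\le C\bigl[\PP(Z>u)+N\PP(V>u)+\ell\,\PP(U>u)\bigr].
\]
This is Lemma \ref{lem:tail} for $u\ge2$, and it is trivial for $u<2$. By taking limits, it holds for all half-lines in $(0,\infty)$, open or closed. Each set $\{y>0:\tilde h(y)>z\}$ is empty or such a half-line. Integrating over $z>0$ gives
\[
\E\bigl[\tilde h(W)\one\{W>0\}\bigr]\le C\bigl[\E\tilde h(Z)+N\E\tilde h(V)+\ell\,\E\tilde h(U)\bigr].
\]
Since $N\E V^n\le(2\rho)^n\ell$ and $\E U^n=n+1$, the last two terms are at most $CH$ by \eqref{eq:hgrowth}. The event $W<0$ is treated in the same way.
\end{proof}

\section{Second Main Result: Lower bound}

Let $A\ge1$. Call a gauge \emph{$A$-stable} if, for all i.i.d.\ centered $Y_i$ with $\E\Phi(Y_1)\le1$,
\[
\E\Phi(Y_1+\dots+Y_k)\le kA^{k-1}\qquad(k\ge1).
\]
For $n\ge1$, the gauge $|y/s|^n$ is $2^{n-1}$-stable, by Minkowski's inequality and $k\le2^{k-1}$. The gauge $\Phi_{\theta,v}$ is $3$-stable, by \eqref{eq:cosh} with $u=v$.

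\begin{theorem}\label{thm:lower}
Let $\Phi$ be an $A$-stable gauge. For every Borel $f:\R^d\to\R$ and every $N\ge1$,
\[
B_N(f,\Phi)\ge\frac{G(f,\Phi)}{7A}\ge\frac{M(f,\Phi)}{14A}.
\]
This remains true if the supremum defining $B_N(f,\Phi)$ is restricted to samples that also satisfy $\E\Phi(\bar X_N-\mu)\le1$.
\end{theorem}

We test $f$ on thinned sums. Given i.i.d.\ centered $Y_1,\dots,Y_N$, let $\delta_1,\dots,\delta_N$ be Bernoulli variables of mean $p$, independent of each other and of the $Y_i$. Put
\[
S_k=Y_1+\dots+Y_k,\qquad T_p=\sum_{i=1}^N\delta_iY_i,\qquad b_k(p)=\binom Nkp^k(1-p)^{N-k}.
\]
The law of $T_p$ is the mixture of the laws of $S_0=0,S_1,\dots,S_N$ with weights $b_k(p)$.

\begin{lemma}\label{lem:thin}
Let $0<p_0\le1$. Suppose that $g(T_p)$ is integrable and $|\E g(T_p)|\le B$ for all $0\le p\le p_0$. Then the expectations $c_k=\E g(S_k)$, $1\le k\le N$, exist and satisfy
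\[
\E g(T_p)=\sum_{k=1}^Nb_k(p)c_k,\qquad|c_k|\le C_NBp_0^{-k},
\]
where $C_N$ depends only on $N$.
\end{lemma}

\begin{proof}
All weights $b_k(p_0/2)$ are positive, so each $g(S_k)$ is integrable and the identity follows. Its right side is a polynomial in $p$ of degree at most $N$, bounded by $B$ on $[0,p_0]$. Rescale to $[0,1]$ and use the equivalence of norms on such polynomials. This shows that the coefficient of $p^j$ is at most $C_NBp_0^{-j}$ in absolute value. The lowest term of $b_k(p)$ is $\binom Nkp^k$, so $c_k$ is a fixed linear combination of the coefficients with $j\le k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $B$ be the restricted supremum, and assume $B<\infty$. Write $G=G(f,\Phi)$, $t=1/(3A)$ and $p_0=t/N$. Let $Y_1$ be any centered variable with $\E\Phi(Y_1)\le1$. For $p\le p_0$ put $X_i=\mu+N\delta_iY_i$, so that $\bar X_N-\mu=T_p$. These samples satisfy both constraints, because $N\E\Phi(\delta_1Y_1)\le Np\le1$ and
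\begin{equation}\label{eq:sum}
\E\Phi(T_p)\le\sum_{k=1}^NkA^{k-1}b_k(p)=Np\bigl(1+(A-1)p\bigr)^{N-1}\le te^{(A-1)t}\le1 .
\end{equation}

Lemma \ref{lem:thin} gives $|\E g(Y_1)|\le C_NB/p_0$. As $Y_1$ was arbitrary, $G$ is finite. We now use this finiteness to remove the dependence on $N$.

By \eqref{eq:scale} and stability, $|c_k|\le kA^{k-1}G$. Therefore
\[
B\ge|\E g(T_{p_0})|\ge b_1(p_0)\,|\E g(Y_1)|-G\sum_{k=2}^NkA^{k-1}b_k(p_0).
\]
The subtracted term does not depend on $Y_1$. Taking the supremum over $Y_1$ and using \eqref{eq:sum}, we obtain
\[
B\ge G\bigl(2b_1(p_0)-te^{(A-1)t}\bigr).
\]
Since $t<1$, we have $b_1(p_0)=t(1-t/N)^{N-1}\ge te^{-t}$. Hence
\[
B\ge Gte^{-t}(2-e^{1/3})\ge\frac{G}{3A}\bigl(2e^{-1/3}-1\bigr)\ge\frac{G}{7A},
\]
because $2e^{-1/3}-1>0.433>3/7$. Proposition \ref{prop:dual} gives the second inequality.
\end{proof}

\begin{cor}\label{cor:main}
Let $f:\R^d\to\R$ be Borel and $N\ge1$. The following hold, with infinite values allowed.
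\begin{enumerate}
\item For $1\le n\le2$, \ $\frac1{28}M_n(f,s_N)\le B_N(f)\le3M_n(f,s_N)$.
\item For $n=2$, \ $\frac17G_2(f,\sigma/\sqrt N)\le B_N(f)\le G_2(f,\sigma/\sqrt N)$.
\item For $d=1$, $\theta>0$ and $0<v\le1$, \ $\frac1{42}M(f,\Phi_{\theta,v})\le B_N(f,\Phi_{\theta,v})\le5M(f,\Phi_{\theta,v})$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (1) and (3) combine Theorem \ref{thm:upper} with Theorem \ref{thm:lower} for $A=2$ and $A=3$. For (2), additivity of variances shows that $|y/s|^2$ is $1$-stable and that $\E|\bar X_N-\mu|^2\le\sigma^2/N$.
\end{proof}

Part (2) has a simple reading. Once the mean and a variance bound are given, knowing that a variable is an i.i.d.\ average improves the worst-case absolute gap by at most a factor $7$, for any function and in any dimension.

\subsection{Necessity of the conditions (C1)--(C3)}

From now on $d=1$. The following dyadic argument is standard in the theory of H\"older spaces.

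\begin{lemma}\label{lem:dyadic}
Let $\alpha>0$ with $\alpha\ne1$, and let $t_N\downarrow0$ with $t_{N+1}\ge t_N/2$. Suppose that for each large $N$ there is $a_N$ with $|g(y)-a_Ny|\le Ct_N^\alpha$ for $|y|\le t_N$. Then $g(y)-ay=O(|y|^\alpha)$ as $y\to0$, for some $a$.
\end{lemma}

\begin{proof}
For each large $j$, some $t_N$ lies in $[2^{-j},2^{1-j}]$. So there are slopes $a_j'$ with $|g(y)-a_j'y|=O(2^{-j\alpha})$ uniformly for $|y|\le2^{-j}$. Evaluating at $y=2^{-j-1}$ gives $a_j'-a_{j+1}'=O(2^{j(1-\alpha)})$. Put $a=\lim a_j'$ if $\alpha>1$, and $a=0$ if $\alpha<1$. In both cases a geometric sum gives $a_j'-a=O(2^{j(1-\alpha)})$. Now choose $j$ with $2^{-j-1}<|y|\le2^{-j}$.
\end{proof}

\begin{cor}\label{cor:converse}
Let $f:\R\to\R$ be Borel, $n\ge1$, $0<\alpha\le n$ and $\alpha\ne1$. Then $G_n(f,s)=O(s^\alpha)$ as $s\to0$ if and only if $f(x)-a(x-\mu)$ satisfies \textup{(C1)--(C3)} for some $a$. If $1<n\le2$, both statements are equivalent to $B_N(f)=O(s_N^\alpha)$ as $N\to\infty$.
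\end{cor}

\begin{proof}
The conditions imply the rates by \eqref{eq:compare} and Theorem \ref{thm:upper}. Conversely, by Proposition \ref{prop:dual} or Corollary \ref{cor:main}, either rate gives $M_n(f,t_N)=O(t_N^\alpha)$, with $t_N=1/N$ or $t_N=s_N$ respectively. Finiteness for one $N$ gives (C1) and (C3). Lemma \ref{lem:dyadic} gives (C2) after a linear shift.
\end{proof}

Example \ref{ex:xlogx} shows that the corollary fails for $\alpha=1$.

\subsection{The lower bound for convex functions}

If $f$ is convex and $a$ is a subgradient at $\mu$, then $g(y)-ay$ is a valley, as observed in \cite[Section 3.2]{GSR}. The next theorem therefore completes the proof of \eqref{eq:main2}. For concave $f$, apply it to $-f$.

\begin{theorem}\label{thm:lower2}
Let $n>2$, and suppose that $h(y)=g(y)-ay$ is a valley for some $a$. Then $R_N(h)\le C_nB_N(f)$ for all $N\ge1$, where $C_n$ depends only on $n$.
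\end{theorem}

\begin{proof}
Assume $B_N(f)<\infty$. Write $s=s_N$, $G=G_n(f,s)$ and $w(y)=1+|y/s|^n$. For $y>0$, apply \eqref{eq:scale} to the centered variable with values $-s$ and $y$. Since $h\ge0$, this gives
\[
s\,h(y)\le G\bigl(s\,w(y)+2y\bigr)\le3Gs\,w(y).
\]
Negative $y$ are treated symmetrically. By Theorem \ref{thm:lower}, $H_N(h)\le3G\le21\cdot2^{n-1}B_N(f)$.

For the Gaussian term, let $X_i=\mu\pm\sigma$ with equal probabilities. Use $W$, $\tilde h$, $U$ and $\ell$ as in the proof of Theorem \ref{thm:upper2}. Cram\'er's theorem \cite[Section XVI.7]{Feller} gives $\PP(W>u)/\PP(Z>u)\to1$ uniformly for $0\le u\le N^{1/7}$. So this ratio is at least $1/2$ on that range once $N\ge N_0$, where $N_0$ is absolute. If $u>N^{1/7}$, then $\ell\ge u^{-7(n/2-1)}$. If $N<N_0$, then $\ell\ge N_0^{1-n/2}$. In these two cases $\PP(Z>u)\le C_n\ell\,\PP(U>u)$. Thus for all $N$ and all $u>0$,
\[
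\PP(Z>u)\le2\PP(W>u)+C_n\ell\,\PP(U>u).
\]
Integrate over the level sets of $\tilde h$ on each side of $0$, and use \eqref{eq:hgrowth}. We obtain
\[
\E\tilde h(Z)\le2\E\tilde h(W)+C_nH_N(h)\le C_n'B_N(f).\qedhere
\]
\end{proof}

\subsection{The lower bound for functions singular at zero}

Let $\mu=1$, and fix $1<n\le2$, $\sigma>0$, $r>0$ and $L>1$. For $f:(0,\infty)\to\R$, let $B_N^+(f)$ be the supremum of $|\J(f,\bar X_N)|$ over i.i.d.\ samples with
\begin{equation}\label{eq:class}
X_1>0,\qquad\E X_1=1,\qquad\E|X_1-1|^n\le\sigma^n,\qquad\E X_1^{-r}\le L .
\end{equation}

\begin{theorem}\label{thm:singular}
With these parameters, let $f:(0,\infty)\to\R$ be Borel.
\begin{enumerate}
\item For each $N\ge1$, $B_N^+(f)$ is finite if and only if $|f(x)|\le C(x^{-rN}+x^n)$ on $(0,\infty)$ for some $C$.
\item Let $0<\alpha\le n$ with $\alpha\ne1$. Then $B_N^+(f)=O(s_N^\alpha)$ as $N\to\infty$ if and only if there are $C,q>0$ and $a\in\R$ such that
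\begin{gather}
|f(x)|\le C(x^{-q}+x^n)\quad\text{for all }x>0,\label{eq:S1}\\
f(x)-f(1)-a(x-1)=O(|x-1|^\alpha)\quad\text{as }x\to1.\label{eq:S2}
\end{gather}
\end{enumerate}
\end{theorem}

The samples used for Theorem \ref{thm:lower} need not be positive. We replace them by rare upward jumps balanced by a small downward shift.

\begin{lemma}\label{lem:onesided}
There is an absolute constant $0<\varepsilon\le1/8$ with the following property. Let $f$ satisfy \eqref{eq:S1}, and let $N$ be so large that $s=s_N<1$ and $(1-s)^{-r}\le L$. Then, with $w(y)=1+|y/s|^n$,
\[
\Omega:=\inf_{a}\ \sup_{y\ge-\varepsilon s}\frac{|g(y)-ay|}{w(y)}\le\frac8\varepsilon\,B_N^+(f).
\]
\end{lemma}

\begin{proof}
Let $\varepsilon\le1/8$, to be fixed at the end. By \eqref{eq:S1}, $\Omega$ is finite. Write $B=B_N^+(f)$. Consider pairs $(x,y)$ with
\begin{equation}\label{eq:pairs}
y>0,\qquad0<x\le\min\{\varepsilon s,\ 2\varepsilon y/w(y)\}.
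\end{equation}
Then $x\le y/4$. Put $\lambda=x/(x+y)$ and $X_i=1-x+N(x+y)\delta_i$, where the $\delta_i$ are independent Bernoulli variables of mean $\lambda/N$. These samples satisfy \eqref{eq:class}. Indeed $\E X_1=1$ and $X_1\ge1-s$, and
\[
\E|X_1-1|^n\le x^n+N^{n-1}x(x+y)^{n-1}\le5\varepsilon N^{n-1}s^n\le\sigma^n .
\]

We have $\bar X_N-1=-x+K(x+y)$, where $K$ is binomial. The probabilities $\pi_k=\PP(K=k)$ satisfy $\pi_0\ge1-\lambda\ge1/2$ and $\pi_k\le\lambda^k/k!$. Also $\pi_1/\pi_0=\lambda/(1-\lambda/N)$ lies between $\lambda$ and $x/y$, so it differs from $x/y$ by at most $(x/y)^2$.

Let $\Omega'>\Omega$, and choose $h(z)=g(z)-az$ with $|h|\le\Omega'w$ on $[-\varepsilon s,\infty)$. For $k\ge2$, the point $-x+k(x+y)$ lies in $[0,2ky]$, where $w\le4k^2w(y)$. Hence
\[
|\pi_0h(-x)+\pi_1h(y)|\le B+\Omega'w(y)\sum_{k\ge2}\frac{4k^2\lambda^k}{k!}.
\]
Divide by $\pi_0$ and replace $\pi_1/\pi_0$ by $x/y$. The expression $h(-x)+(x/y)h(y)$ is unchanged when a linear function is added to $h$. So we may replace $h$ in it by $g_0(z)=g(z)-zg(s)/s$, and then let $\Omega'\downarrow\Omega$. This yields
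\begin{equation}\label{eq:key}
\Bigl|g_0(-x)+\frac xy\,g_0(y)\Bigr|\le2B+C_0\Bigl(\frac xy\Bigr)^2\Omega\,w(y)
\end{equation}
for all pairs \eqref{eq:pairs}. Here $C_0$ is absolute and does not depend on $\varepsilon$.

First take $y=s$. Since $g_0(s)=0$ and $w(s)=2$, we get
\[
|g_0(-x)|\le2B+2C_0\varepsilon^2\Omega\qquad(0<x\le\varepsilon s).
\]
Next take any $y>0$ and $x=\varepsilon y/w(y)$. This pair satisfies \eqref{eq:pairs}, because $y/w(y)\le s$. The last two displays give
\[
\varepsilon|g_0(y)|/w(y)\le4B+3C_0\varepsilon^2\Omega .
\]
Using the slope $g(s)/s$ in the definition of $\Omega$, we conclude that $\Omega\le4B/\varepsilon+3C_0\varepsilon\Omega$. The choice $\varepsilon=\min\{1/8,1/(6C_0)\}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
(1) The growth condition is sufficient. Indeed $\E\bar X_N^n\le(1+\sigma)^n$, and the inequality of arithmetic and geometric means gives
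\begin{equation}\label{eq:amgm}
\E\bar X_N^{-rN}\le\E\prod_iX_i^{-r}\le L^N .
\end{equation}

Conversely, let $B_N^+(f)<\infty$. In this part constants may depend on $f$, $N$ and the fixed parameters. Let $Y_i>-1$ be i.i.d.\ centered two-point variables. The thinned samples $X_i=1+\delta_iY_i$ satisfy \eqref{eq:class} whenever
\[
p\le p_0=\min\bigl\{1,\ \sigma^n/\E|Y_1|^n,\ (L-1)/\E(1+Y_1)^{-r}\bigr\}.
\]
Lemma \ref{lem:thin}, applied to $Y_i/N$, gives $|\E g(S_k/N)|\le Cp_0^{-k}$ for $1\le k\le N$.

Let $Y_1$ take the values $-1/2$ and $y>0$. The value $y$ has probability $1/(1+2y)$, and $p_0^{-1}\le C(1+y)^{n-1}$. The case $k=1$ gives $|g(y/N)|\le C(1+y)^n$. This is the required bound for $f$ on $[1,\infty)$.

Now fix $0<x<1$, and put $m_k=\sup\{|g(y)|:-k(1-x)/N\le y\le1\}$. We have just shown that $m_0\le C$. Let $Y_1$ take the values $-u$ and $1$, where $0<u\le1-x$. Then $p_0^{-1}\le Cx^{-r}$. The variable $S_k/N$ equals $-ku/N$ with probability at least $2^{-N}$, and otherwise lies in $[-(k-1)u/N,1]$. Therefore
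\[
|g(-ku/N)|\le2^N(Cx^{-rN}+m_{k-1}).
\]
Taking the supremum over $u$ gives $m_k\le C(x^{-rN}+m_{k-1})$, with $C$ independent of $x$. By induction, $|g(x-1)|\le m_N\le Cx^{-rN}$.

(2) Suppose that $B_N^+(f)=O(s_N^\alpha)$. Part (1) gives \eqref{eq:S1}. Lemma \ref{lem:onesided}, followed by Lemma \ref{lem:dyadic} with $t_N=\varepsilon s_N$, gives \eqref{eq:S2}.

Conversely, \eqref{eq:S1} and \eqref{eq:S2} imply
\[
|f(x)-f(1)-a(x-1)|\le C\bigl(|x-1|^\alpha+|x-1|^n+x^{-q}\one\{x<1/2\}\bigr).
\]
At $x=\bar X_N$, the first two terms have expectation $O(s_N^\alpha)$ by \eqref{eq:vBE}. For the third, use $e^{-z}\le1-z+z^n$ for $z\ge0$. For a small fixed $\theta>0$ it gives
\[
\PP(\bar X_N<1/2)\le\bigl(e^{\theta/2}\,\E e^{-\theta X_1}\bigr)^N\le\exp\bigl(-N\theta/2+N\theta^n(1+\sigma)^n\bigr)\le e^{-N\theta/4}.
\]
If $rN\ge2q$, then $\E\bar X_N^{-2q}\le L^{2q/r}$ by \eqref{eq:amgm}. By the Cauchy--Schwarz inequality, the third term has exponentially small expectation. All these bounds are uniform over \eqref{eq:class}.
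\end{proof}

\section{Further Discussion, Conclusion and Open problems}

Theorem \ref{thm:lower} and Lemma \ref{lem:onesided} follow one scheme. The gap is a polynomial in the probability of a rare jump, and this forces a weighted norm of $f$, taken modulo affine functions, to be finite. Outcomes with at most one jump then recover that norm. Outcomes with more jumps contribute a small multiple of the same norm, which is absorbed. No smoothness or sign condition enters.

For $1\le n\le2$ and functions on all of $\R^d$, this settles the order of the worst-case gap. Several questions remain.

For $n>2$ we have a matching formula for $B_N(f)$ only under a monotonicity assumption, and that assumption cannot simply be dropped. Take $\mu=0$ and $\sigma=1$, and let $h$ be the indicator of $\{k/N:k\in\mathbb Z,\ \sqrt N\le k\le2\sqrt N\}$. Then $R_N(h)\le N^{1-n/2}\to0$, while for random signs the gap of $h$ tends to $\PP(1\le Z\le2)$. The same example shows that the upper bound in \eqref{eq:main} fails for every $n>2$. A formula for all Borel functions would have to take such lattice effects into account.

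On $(0,\infty)$, Theorem \ref{thm:singular} characterizes finiteness and the stated power rates, but does not give a two-sided formula for each $N$. Our extremal distributions depend on $N$, so we do not characterize the functions that attain a given rate for each fixed distribution. Finally, we do not know the best constant in place of $7$ in Corollary \ref{cor:main}(2).

\begin{thebibliography}{99}

\bibitem{vBE} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, \emph{Ann. Math. Statist.} \textbf{36} (1965), 299--303.

\bibitem{DI} Z. Ditzian and K. G. Ivanov, Strong converse inequalities, \emph{J. Anal. Math.} \textbf{61} (1993), 61--111.

\bibitem{DS} J. Domke and D. Sheldon, Importance weighting and variational inference, \emph{Advances in Neural Information Processing Systems} \textbf{31} (2018).

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

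\bibitem{FN} D. Kh. Fuk and S. V. Nagaev, Probability inequalities for sums of independent random variables, \emph{Theory Probab. Appl.} \textbf{16} (1971), 643--660.

\bibitem{GSR} X. Gao, M. Sitharam and A. E. Roitberg, Bounds on the Jensen gap, and implications for mean-concentrated distributions, \emph{Aust. J. Math. Anal. Appl.} \textbf{16} (2019), no. 2, Art. 14; arXiv:1712.05267.

\bibitem{HS} W. Hoeffding and S. S. Shrikhande, Bounds for the distribution function of a sum of independent, identically distributed random variables, \emph{Ann. Math. Statist.} \textbf{26} (1955), 439--449.

\bibitem{Jensen} J. L. W. V. Jensen, Sur les fonctions convexes et les in\'egalit\'es entre les valeurs moyennes, \emph{Acta Math.} \textbf{30} (1906), 175--193.

\bibitem{Kemperman} J. H. B. Kemperman, The general moment problem, a geometric approach, \emph{Ann. Math. Statist.} \textbf{39} (1968), 93--122.

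\bibitem{LB} J. G. Liao and A. Berg, Sharpening Jensen's inequality, \emph{Amer. Statist.} \textbf{73} (2019), 278--281.

\bibitem{Mazur} M. Mazur, T. Dziarmaga, P. Ko\'scielniak and \L. Struski, Tight bounds for Jensen's gap with applications to variational inference, arXiv:2502.03988.

\bibitem{Meester} L. E. Meester, Extremal distributions for tail probabilities of sums of iid random variables on $[0,1]$, arXiv:0808.1669.

\bibitem{Michel} R. Michel, Nonuniform central limit bounds with applications to probabilities of deviations, \emph{Ann. Probab.} \textbf{4} (1976), 102--106.

\bibitem{MTB} C. Moucer, A. Taylor and F. Bach, Constructive approaches to concentration inequalities with independent random variables, arXiv:2408.16480.

\bibitem{Nagaev} S. V. Nagaev, Large deviations of sums of independent random variables, \emph{Ann. Probab.} \textbf{7} (1979), 745--789.

\bibitem{Paltanea} R. P\u{a}lt\u{a}nea, \emph{Approximation Theory Using Positive Linear Operators}, Birkh\"auser, 2004.

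\bibitem{Pinelis} I. Pinelis, Exact Rosenthal-type bounds, \emph{Ann. Probab.} \textbf{43} (2015), 2511--2544.

\bibitem{Rosenthal} H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, \emph{Israel J. Math.} \textbf{8} (1970), 273--303.

\bibitem{Timpanaro} A. M. Timpanaro, A convex analysis approach to tight expectation inequalities, arXiv:2102.12352.

\bibitem{Totik} V. Totik, Approximation by Bernstein polynomials, \emph{Amer. J. Math.} \textbf{116} (1994), 995--1018.

\end{thebibliography}
\end{document}
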